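\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem,microtype}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\argmax}{\operatorname*{arg\,max}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\Zlo}{\underline Z}
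\newcommand{\Zhi}{\overline Z}
\newcommand{\pic}{\pi^{\mathrm c}}

\setlist{itemsep=3pt,topsep=5pt}
\title{Minimax-Optimal Offline Policy Optimization in Polynomial Time\\ with All-Policy Linear Realizability and Second-Moment Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider offline policy optimization in a horizon-$H$ Markov decision process whose policies all have action values linear in $d$ known features. The data are independent trajectories of an unknown Markov behavior policy. We give a polynomial-time algorithm that finds an $\eps$-optimal policy from $\widetilde O(CH^4d/\eps^2)$ trajectories, where $C$ bounds the second moment of the occupancy ratios, and we prove that every learner needs $\Omega(CH^4d/\eps^2)$. The previous efficient algorithm uses $\widetilde O(CH^7d^2/\eps^2)$ trajectories and requires $C$ to bound the ratios uniformly. Our guarantee involves no norm bound on the features or the coefficients. The algorithm stops logged returns at eliminated actions and substitutes integer payments, which keep every regression target exactly linear and need to be accurate only in total. If the behavior policy can be sampled at deployment, the same rate holds under single-policy coverage. Under covariance coverage with bounded leverage, the same rate is the optimal leading term. Under covariance coverage alone, we show that the cost can be quadratic in the coefficient norm.
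\end{abstract}

\section{Introduction}
Suppose that every policy in a Markov decision process has an action-value function linear in $d$ known features. The Bellman backup of an estimated value function may still be nonlinear, so an offline learner has to build its regression targets in another way. Zheng~\cite{zheng} recently showed how to do this in polynomial time from complete trajectories. If all occupancy ratios are at most $C$ and all coefficient vectors have norm at most $B$, the budget of \cite[Theorem~2.4]{zheng} evaluates to $\widetilde O(CH^7d^2/\eps^2)$ trajectories, with logarithmic dependence on $B$. The correct dependence on $H$, $d$, and $C$ is left open there. We reduce the budget to $\widetilde O(CH^4d/\eps^2)$, remove $B$, and ask only that the ratios have second moment at most $C$. Under this coverage condition, no learner can improve the rate by more than logarithmic factors.

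Our algorithm works in rounds and updates all layers together. In each round, a logged trajectory is followed until it plays an eliminated action, and it then receives a \emph{payment} in place of its remaining reward. The payment is either zero or the largest possible remaining reward, so it is generally not the value of any policy. Two facts make it usable. First, an elimination shows that the choice of action matters at that state, and the targets stay exactly linear whatever is paid at such states. Second, only the running total of the payments has to be accurate. We steer this total to follow the best lower confidence bound on the cumulative action values. The rules of a round depend only on earlier data. Each trajectory can therefore serve all $H$ layers, and a scalar supermartingale controls the error at each state-action pair without a covering argument.

Rare feature directions create a further difficulty. A small regression batch reports promptly but may miss them, while a large batch sees them but reports late. We estimate the same cumulative values with batches of every dyadic size and let each state-action pair use the tightest interval. The resulting widths have a small second moment for every feature distribution. This removes the norm bounds and permits the weaker coverage condition.

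The output is a greedy policy described by $H$ vectors, and all computations can be performed exactly over the rationals. Section~\ref{sec:scope} gives the single-policy and covariance-coverage guarantees. It also answers a question of \cite[Section~6]{zheng} in the negative: when features are accessed by evaluation, covariance coverage does not allow both sampling and computation to be polylogarithmic in $B$.

\paragraph{Related work.}
Weisz, Gy\"orgy, and Szepesv\'ari~\cite{weisz} discovered that states with nearly equal action values are the only obstruction to linear dynamics in this model. Our Lemma~\ref{lem:backup} is the exact limiting form of their admissible-realizability lemma. Tkachuk, Weisz, and Szepesv\'ari~\cite{tws} applied stopped returns to logged trajectories and obtained the bound $\widetilde O(C^4H^7d^4/\eps^2)$. Tkachuk, Szepesv\'ari, and Tan~\cite{tst} improved it to $\widetilde O(C^3H^7d^3/\eps^2)$. Neither result comes with an efficient algorithm. From Zheng~\cite{zheng}, the closest work, we take the idea of stopping only where confidence intervals show that actions differ, and the use of truncated leverage. That algorithm spends a fresh sample on each layer and keeps all targets equal to the values of one actual policy; ours does neither.

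Several other ingredients are known. Cumulative action values drive online policy optimization~\cite{ekm,politex}, analyses of $Q$-learning use predictable targets to update all layers from one trajectory~\cite{jin}, and action elimination is classical~\cite{emm}. Deferring to the behavior policy under uncertainty appears in safe policy improvement~\cite{spibb}. Second-moment coverage is used, for example, by Xie and Jiang~\cite{xiejiang}. Under uniform ratio bounds, the tabular trajectory complexity is cubic in $H$~\cite{finetune,li}; our first lower bound adapts the usual tabular construction to second moments. Xi and Xie~\cite{xixie} obtain an extra horizon factor by a different mechanism, for independent transitions under Bellman completeness.

\section{Model and main result}\label{sec:model}
The process has horizon $H$, measurable state spaces $\cS_1,\ldots,\cS_H$, a finite action set $\cA$, an unknown initial law $\zeta$, and rewards in $[0,1]$. Write $r_h$ for the mean reward, $P_h$ for the transition kernel, and $L_h=H-h+1$. Policies are Markov and may be randomized. Their action values, expected returns, and state-action occupancies are $Q_h^\pi$, $V^\pi$, and $d_h^\pi$. The optimal return $V^*$ is attained by a deterministic policy. For a function $f$ on $\cS_h\times\cA$, put $f(s,\pi)=\sum_a\pi_h(a\mid s)f(s,a)$. Ties are broken by a fixed ordering of $\cA$.

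The learner observes $N$ independent complete trajectories of an unknown Markov policy $b$, and we write $\mu_h=d_h^b$. It can evaluate measurable feature maps $\phi_h:\cS_h\times\cA\to\R^d$, which may be unbounded. Let $\cL_h=\{\phi_h^\top\theta:\theta\in\R^d\}$, and define
\[
C^\pi=\max_h\int\Bigl(\frac{\mathrm d d_h^\pi}{\mathrm d\mu_h}\Bigr)^2\,\mathrm d\mu_h,
\]
with $C^\pi=\infty$ if one of the densities does not exist.

\begin{assumption}[All-policy linear realizability]\label{ass:linear}
$Q_h^\pi\in\cL_h$ for every deterministic policy $\pi$ and every layer $h$.
\end{assumption}

\begin{assumption}[Second-moment coverage]\label{ass:coverage}
$C^\pi\le C$ for every deterministic policy $\pi$.
\end{assumption}

The occupancy condition $d_h^\pi\le C\mu_h$ of \cite{tws,tst,zheng} implies Assumption~\ref{ass:coverage} with the same $C$. The converse fails. With $H=1$, two actions, a uniform state in $(0,1)$, and $b(1\mid s)=\sqrt s/2$, Assumption~\ref{ass:coverage} holds with $C=4$ although the ratios are unbounded. We use coverage only through the Cauchy--Schwarz inequality
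\begin{equation}\label{eq:transfer}
\E_{d_h^\pi}\sqrt g\le\sqrt{C^\pi\,\E_{\mu_h}g}\qquad(g\ge0).
\end{equation}

\begin{lemma}[Closure under limits and randomization]\label{lem:closure}
Every linear subspace of $\cL_h$ is closed under pointwise limits. Under Assumption~\ref{ass:linear}, $Q_h^\pi\in\cL_h$ also for every randomized policy $\pi$.
\end{lemma}
\begin{proof}
Let $\cX$ be a subspace of $\cL_h$. Point evaluations span its dual. Choose points $z_1,\ldots,z_p$ whose evaluations form a basis of the dual, and let $f_1,\ldots,f_p\in\cX$ be the dual basis. A function $f$ belongs to $\cX$ exactly when $f(z)=\sum_jf(z_j)f_j(z)$ for every $z$. These identities are preserved by pointwise limits and by averaging. As in \cite[Lemma~2.3]{zheng}, fixing one independent uniform seed per layer expresses $Q_h^\pi$ as an average of action values of deterministic policies.
\end{proof}

For a power of two $n$ and $\delta\in(0,1)$, set
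\begin{equation}\label{eq:budget}
J=1+\log_2n,\qquad
\kappa=\Bigl\lceil\log_2\frac{60\,dH|\cA|\,n^3}{\delta}\Bigr\rceil,\qquad
N=\kappa Jn.
\end{equation}

\begin{theorem}[Optimal rate without norm bounds]\label{thm:main}
Under Assumptions~\ref{ass:linear} and~\ref{ass:coverage}, the algorithm of Section~\ref{sec:algorithm} uses $N$ trajectories and returns $H$ vectors whose greedy policy $\widehat\pi$ satisfies
\begin{equation}\label{eq:main}
V^*-V^{\widehat\pi}\le48\,\kappa JH^2\sqrt{\frac{Cd}{N}}
\end{equation}
with probability at least $1-\delta$. For $0<\eps\le1$, it is therefore $\eps$-optimal with
\begin{equation}\label{eq:rate}
N=O\!\left(\frac{CH^4d}{\eps^2}\log^4\frac{2CdH|\cA|}{\eps\delta}\right).
\end{equation}
The algorithm makes $NH|\cA|$ feature evaluations and $O(N^2H|\cA|d^2+NHd^3)$ arithmetic operations and comparisons. For rational features and rewards it runs exactly in polynomial bit complexity. The quantities $C$ and $\eps$ are used only to choose $n$.
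\end{theorem}

\begin{theorem}[Matching lower bound]\label{thm:lower}
Let $H\ge2$, $d\ge5$, $C\ge12$, and $0<\eps\le H/64$. If $N\le10^{-6}CH^4d/\eps^2$, then every learner has $V^*-V^{\widehat\pi}>\eps$ with probability at least $1/7$ on some two-action instance satisfying Assumptions~\ref{ass:linear} and~\ref{ass:coverage}. This remains true if the learner knows $b$ and has unlimited computation.
\end{theorem}

A policy that chooses a least likely behavior action at layer one has $C^\pi\ge|\cA|$, so the factor $|\cA|$ in \eqref{eq:rate} can be dropped. The two theorems thus determine the minimax sample complexity up to logarithmic factors. Appendix~\ref{app:lower} proves Theorem~\ref{thm:lower}.

\section{Algorithm: dyadic batches and one pass over the data}\label{sec:algorithm}

\subsection{Blocks and data allocation}
The algorithm runs for $n$ rounds. A \emph{block} is an interval $\{(i-1)m+1,\ldots,im\}$ contained in $[n]=\{1,\ldots,n\}$, where $m$ is one of the $J$ lengths $1,2,4,\ldots,n$. There are $2n-1$ blocks. Let $\cI_m(k)$ be the set of blocks of length $m$ contained in $[k]$. Partition the data in advance into batches $\cD_I$, giving $\kappa|I|$ trajectories to block $I$. This uses exactly $N$ trajectories.

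For a positive semidefinite matrix $G$ with pseudoinverse $G^+$, define the truncated leverage
\begin{equation}\label{eq:leverage}
\ell(x;G)=\lim_{\lambda\downarrow0}\min\{1,x^\top(G+\lambda\,\mathrm{Id})^{-1}x\}
=\begin{cases}\min\{1,x^\top G^+x\},&x\in\im G,\\ 1,&x\notin\im G.\end{cases}
\end{equation}
It is nonincreasing in $G$. Writing $x_{ih}=\phi_h(S_h^i,A_h^i)$, put
\[
G_{I,h}=\sum_{i\in\cD_I}x_{ih}x_{ih}^\top,\qquad
\ell_{I,h}(s,a)=\ell(\phi_h(s,a);G_{I,h}).
\]

\subsection{Payments, elimination, and regression}
After $k$ rounds, every block $I\subseteq[k]$ has produced a fitted function $\widehat q_{I,h}$ at each layer. These functions define centers, radii, and confidence bounds on $\cS_h\times\cA$:
\begin{align}
c^m_{k,h}&=\sum_{I\in\cI_m(k)}\widehat q_{I,h},&
\rho^m_{k,h}&=mH\Bigl(\kappa+\sum_{I\in\cI_m(k)}\ell_{I,h}\Bigr),\label{eq:radius}\\
\Zlo_{k,h}&=\max_m\,(c^m_{k,h}-\rho^m_{k,h}),&
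\Zhi_{k,h}&=\min_m\,(c^m_{k,h}+\rho^m_{k,h}).\label{eq:bounds}
\end{align}
The sums are empty when $k=0$. Starting from $M_{0,h}=0$, perform the following steps for $k=1,\ldots,n$, at all layers.

\begin{enumerate}[leftmargin=*,label=\textbf{\arabic*.}]
\item \textbf{Set the payments and the eliminated pairs.} Define
\begin{align}
v_{k,h}(s)&=L_h\,\mathbf 1\Bigl\{M_{k-1,h}(s)+L_h\le\max_a\Zlo_{k-1,h}(s,a)\Bigr\},
\qquad M_{k,h}=M_{k-1,h}+v_{k,h},\label{eq:payment}\\
E_{k,h}&=\bigl\{(s,a):\Zhi_{t,h}(s,a)<M_{t,h}(s)\text{ for some }0\le t<k\bigr\}.\label{eq:eliminate}
\end{align}
The sets $E_{k,h}$ increase with $k$, and $E_{1,h}$ is empty.

\item \textbf{Define the stopped returns.} On any trajectory, let $Y_{k,H}=R_H$ and, for $h<H$,
\begin{equation}\label{eq:labels}
Y_{k,h}=R_h+\begin{cases}
v_{k,h+1}(S_{h+1}),&(S_{h+1},A_{h+1})\in E_{k,h+1},\\
Y_{k,h+1},&\text{otherwise}.
\end{cases}
\end{equation}
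These returns always satisfy $0\le Y_{k,h}\le L_h$.

\item \textbf{Fit the completed blocks.} For each block $I$ with $\max I=k$, evaluate the stopped returns of all rounds $t\in I$ on each trajectory of $\cD_I$, and compute
\begin{equation}\label{eq:fit}
\widehat\theta_{I,h}=G_{I,h}^+\sum_{i\in\cD_I}x_{ih}\sum_{t\in I}Y^i_{t,h},\qquad
\widehat q_{I,h}=\mathbf 1\{\ell_{I,h}<1\}\,\phi_h^\top\widehat\theta_{I,h}.
\end{equation}
\end{enumerate}
The output is the greedy policy of the longest block,
\begin{equation}\label{eq:output}
\widehat\pi_h(s)=\argmax_a\phi_h(s,a)^\top\widehat\theta_{[n],h}.
\end{equation}
The statewise functions are never tabulated. Their values at a logged state are obtained by replaying \eqref{eq:radius}--\eqref{eq:eliminate} from the stored fits.

The same run defines a \emph{corrected behavior policy} $\pic$, which appears in the proof and in Section~\ref{sec:scope}. At $s\in\cS_h$ it draws $a\sim b_h(\cdot\mid s)$. It plays $a$ if $(s,a)\notin E_{n,h}$, and otherwise it plays
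\begin{equation}\label{eq:replacement}
a_h^\circ(s)=\argmax_{a'}\max_{0\le t\le n}\Zlo_{t,h}(s,a').
\end{equation}

\section{Exact linear targets for arbitrary payments}\label{sec:targets}
Assumption~\ref{ass:linear} is in force from now on. Call $s\in\cS_h$ \emph{flat} if $Q_h^\pi(s,\cdot)$ is constant for every policy $\pi$, and \emph{active} otherwise. Let $\cQ_h\subseteq\cL_h$ be the affine hull of all the functions $Q_h^\pi$. Every member of $\cQ_h$ is bounded, measurable, and constant across actions at each flat state. The learner knows neither $\cQ_h$ nor the active states.

\begin{lemma}[Values at active states are unconstrained]\label{lem:backup}
Let $h<H$, and let $f$ be a bounded measurable function on $\cS_{h+1}$.
\begin{enumerate}[label=(\alph*)]
\item If $f$ vanishes at flat states, then $P_hf$ lies in the linear space $\cQ_h-\cQ_h$.
\item If some $q\in\cQ_{h+1}$ satisfies $f(s)=q(s,\cdot)$ at every flat state, then $r_h+P_hf\in\cQ_h$.
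\end{enumerate}
\end{lemma}
\begin{proof}
Choose finitely many policies $\pi_j$ whose action values have affine hull $\cQ_{h+1}$. Put
\[
\Delta_j(s)=\max_aQ_{h+1}^{\pi_j}(s,a)-\min_aQ_{h+1}^{\pi_j}(s,a),\qquad \Delta=\sum_j\Delta_j.
\]
The active states form the measurable set $\{\Delta>0\}$.

For measurable $g:\cS_{h+1}\to[0,1]$, change $\pi_j$ at layer $h+1$ so that it plays a maximizer of $Q_{h+1}^{\pi_j}(s,\cdot)$ with probability $g(s)$ and a minimizer otherwise. The layer-$h$ action value of this policy exceeds the one obtained with $g=0$ by $P_h(g\Delta_j)$. By linearity, $P_h(g\Delta)\in\cQ_h-\cQ_h$ for every bounded measurable $g$. For (a), take $g=f/(\Delta+\lambda)$ and let $\lambda\downarrow0$. Then $g\Delta\to f$ boundedly, so $P_h(g\Delta)\to P_hf$ pointwise, and Lemma~\ref{lem:closure} applies.

For (b), fix an action $a_0$. The affine map $q\mapsto r_h+P_h[q(\cdot,a_0)]$ sends each $Q_{h+1}^\pi$ to the layer-$h$ action value of a policy. It therefore maps $\cQ_{h+1}$ into $\cQ_h$. Now apply (a) to $f-q(\cdot,a_0)$.
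\end{proof}

Our confidence intervals may fail on a random set of states. The next lemma, a barycentric-spanner argument~\cite{ak}, bounds the probability of visiting that set for all policies at once.

\begin{lemma}[One measure dominates all active occupancies]\label{lem:dominate}
For each $h$ there is a measure $\nu_h$ on $\cS_h$, of mass at most $2d$ and independent of the data, such that $d_h^\pi(F\times\cA)\le\nu_h(F)$ for every policy $\pi$ and every measurable set $F$ of active states.
\end{lemma}
\begin{proof}
Take $\nu_1=\zeta$. For $h>1$, let $f_1,\ldots,f_p$ be a basis of the bounded functions in $\cL_{h-1}$, so $p\le d$. Choose state-action pairs $z_1,\ldots,z_p$ at which $|\det(f_i(z_j))|$ is at least half of its supremum, which is finite and positive. By Cramer's rule, each pair $z$ has coefficients $\alpha_j\in[-2,2]$ with $f(z)=\sum_j\alpha_jf(z_j)$ for all bounded $f\in\cL_{h-1}$. Lemma~\ref{lem:backup}(a) allows the choice $f=P_{h-1}(F\mid\cdot)$, and hence
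\[
P_{h-1}(F\mid z)\le2\sum_{j=1}^pP_{h-1}(F\mid z_j)=:\nu_h(F).
\]
Average over $z\sim d_{h-1}^\pi$.
\end{proof}

We analyze a \emph{guarded run} on the same data. It follows Section~\ref{sec:algorithm} with one change: the first case of \eqref{eq:labels} applies only if $S_{h+1}$ is also active. Section~\ref{sec:guard} shows that the two runs produce identical fits with high probability. Until then, all quantities refer to the guarded run.

Holding the rules of round $k$ fixed, let $Q_{k,h}(s,a)$ be the mean of $Y_{k,h}$ on a new trajectory that starts with $(s,a)$ at layer $h$ and then follows $b$. Define
\begin{equation}\label{eq:virtual}
V_{k,h}(s)=\sum_ab_h(a\mid s)\times\begin{cases}
v_{k,h}(s),&s\text{ is active and }(s,a)\in E_{k,h},\\
Q_{k,h}(s,a),&\text{otherwise}.
\end{cases}
\end{equation}

\begin{lemma}[Exact stopped targets]\label{lem:targets}
For every data set and every round $k$, we have $Q_{k,H}=r_H$ and $Q_{k,h}=r_h+P_hV_{k,h+1}$ for $h<H$. Moreover, $Q_{k,h}\in\cQ_h$ and $0\le Q_{k,h}\le L_h$ at every layer.
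\end{lemma}
\begin{proof}
The recursion follows from \eqref{eq:labels} and the Markov property of $b$, and the bounds follow from those on $Y_{k,h}$. Clearly $r_H\in\cQ_H$. If $Q_{k,h+1}\in\cQ_{h+1}$, then $V_{k,h+1}(s)=Q_{k,h+1}(s,\cdot)$ at each flat state. Lemma~\ref{lem:backup}(b) then gives $Q_{k,h}\in\cQ_h$.
\end{proof}

Write
\[
Z_{k,h}=\sum_{t=1}^kQ_{t,h},\qquad \bar Q_h=\frac{Z_{n,h}}n,\qquad \bar V_h=\frac1n\sum_{t=1}^nV_{t,h}.
\]
The averages satisfy the same recursion as the individual rounds. Telescoping along a trajectory of any policy $\pi$ gives
\begin{equation}\label{eq:telescope}
V^\pi-\E_\zeta\bar V_1=\sum_{h=1}^H\E_{d_h^\pi}\bigl[\bar Q_h(S,A)-\bar V_h(S)\bigr].
\end{equation}
The integrand lies in $[-H,H]$ and vanishes at every flat state.

\section{Certification and policy quality}\label{sec:proof}

\subsection{Total payments track the best cumulative value}
Define the widths
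\begin{equation}\label{eq:widths}
W_h=\min_m\rho^m_{n,h},\qquad U_h=nH\sqrt{\kappa\,\ell_{[n],h}}.
\end{equation}
They depend on the data only through the logged features, so they are the same in both runs. Note that $W_h\ge\kappa H\ge2H$. Call $s\in\cS_h$ \emph{certified} if, for all actions $a$, all lengths $m$, and all $0\le k\le n$,
\begin{equation}\label{eq:certified}
|c^m_{k,h}-Z_{k,h}|(s,a)\le\rho^m_{k,h}(s,a)
\quad\text{and}\quad
|\widehat q_{[n],h}-Z_{n,h}|(s,a)\le U_h(s,a).
\end{equation}
By Lemma~\ref{stat:confidence}, each fixed state fails to be certified with probability at most
\begin{equation}\label{eq:p0}
p_0=7J|\cA|e^{-\kappa}.
\end{equation}
The radii are nondecreasing in $k$. At a certified state we therefore have
\begin{equation}\label{eq:sandwich}
Z_{k,h}-2W_h\le\Zlo_{k,h}\le Z_{k,h}\le\Zhi_{k,h}\le Z_{k,h}+2W_h .
\end{equation}

\begin{lemma}[Accounting at a certified state]\label{lem:account}
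Let $s\in\cS_h$ be certified. If $s$ is flat, then no pair $(s,a)$ belongs to $E_{n,h}$. If $s$ is active, then
\begin{align}
\bar Q_h(s,a)-\bar V_h(s)&\le\tfrac3n\bigl[W_h(s,a)+W_h(s,b)\bigr]\quad\text{for every }a,\label{eq:acc1}\\
\bar V_h(s)-\bar Q_h(s,\pic)&\le0,\label{eq:acc2}\\
\bar V_h(s)-\bar Q_h(s,\widehat\pi)&\le\tfrac2n\max_aU_h(s,a).\label{eq:acc3}
\end{align}
\end{lemma}
\begin{proof}
Omit $s$ and $h$ from the notation. Each $Z_k(a)$ starts at zero and has increments in $[0,L_h]$.

\emph{Upper bound on the payments.} If $M_k>0$, let $t\le k$ be the last round with a positive payment. Then $M_k=M_t\le\max_a\Zlo_{t-1}(a)$ by \eqref{eq:payment}. Together with \eqref{eq:sandwich}, monotonicity of $Z$, and \eqref{eq:replacement}, this gives
\begin{equation}\label{eq:Mupper}
M_k\le\max_aZ_k(a),\qquad M_n\le Z_n(a^\circ).
\end{equation}
Both inequalities are trivial when their left sides are zero. If an action $a$ is eliminated, then
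\[
Z_t(a)\le\Zhi_t(a)<M_t\le\max_{a'}Z_t(a')
\]
for some $t$. At a flat state, Lemma~\ref{lem:targets} makes $Z_t$ constant across actions, so this cannot happen. Assume from now on that $s$ is active.

\emph{Lower bound on the payments.} We claim that
\begin{equation}\label{eq:Mlower}
M_k\ge Z_k(a)-3W(a)\quad\text{for all }k\text{ and }a.
\end{equation}
This holds at $k=0$. If $v_k=L_h$, then $M$ increases by at least as much as $Z(a)$, and the inequality persists. If $v_k=0$, then
\[
M_k=M_{k-1}>\Zlo_{k-1}(a)-L_h\ge Z_k(a)-2W(a)-2L_h\ge Z_k(a)-3W(a).
\]

\emph{The total credited to a logged action.} Let $\tau=\tau(a)\in[n]$ be the last round with $(s,a)\notin E_\tau$. Summing \eqref{eq:virtual} over the rounds gives
\[
n\bar V=\sum_ab(a\mid s)X(a),\qquad X(a)=Z_\tau(a)+M_n-M_\tau .
\]
Since $(s,a)\notin E_\tau$, we have $\Zhi_{\tau-1}(a)\ge M_{\tau-1}$. Hence
\[
Z_\tau(a)\ge Z_{\tau-1}(a)\ge M_{\tau-1}-2W(a)\ge M_\tau-3W(a),
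\]
and so $X(a)\ge M_n-3W(a)$. Averaging under $b$ and using \eqref{eq:Mlower} proves \eqref{eq:acc1}.

If $(s,a)\notin E_n$, then $\tau=n$ and $X(a)=Z_n(a)$. Otherwise $(s,a)\in E_{\tau+1}\setminus E_\tau$, so $Z_\tau(a)\le\Zhi_\tau(a)<M_\tau$. By \eqref{eq:Mupper}, we then have $X(a)<M_n\le Z_n(a^\circ)$. In both cases $X(a)$ is at most the value of $Z_n$ at the action that $\pic$ plays after drawing $a$. This proves \eqref{eq:acc2}.

In particular, $\bar V\le\max_a\bar Q(a)$. If some action has $\ell_{[n]}(a)=1$, then $\max_aU(a)\ge nH$ and \eqref{eq:acc3} is trivial. Otherwise $\widehat\pi$ maximizes $\widehat q_{[n]}$, and the second inequality in \eqref{eq:certified} gives \eqref{eq:acc3}.
\end{proof}

\subsection{Removing the guard}\label{sec:guard}

\begin{proposition}[Performance without a coverage assumption]\label{prop:general}
Under Assumption~\ref{ass:linear}, with probability at least $1-\delta/2$, the actual algorithm satisfies the following inequalities for all policies $\pi$ simultaneously:
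\begin{align}
V^\pi-V^{\pic}&\le\mathcal B(\pi):=\frac{2H}n+\frac3n\sum_{h=1}^H\E_{d_h^\pi}\bigl[W_h(S,A)+W_h(S,b)\bigr],\label{eq:gen1}\\
V^\pi-V^{\widehat\pi}&\le\mathcal B(\pi)+\frac2n\sum_{h=1}^H\E_{d_h^{\widehat\pi}}\max_aU_h(S,a).\label{eq:gen2}
\end{align}
\end{proposition}
\begin{proof}
Consider the guarded run and a block $I$ ending at round $k$. The set $E_{k,h}$ is determined by the batches of blocks ending before $k$, so it is independent of $\cD_I$. By Lemma~\ref{lem:account}, a fixed pair at a flat state belongs to this set with probability at most $p_0$. Apply Fubini's theorem and a union bound over the $NH$ logged pairs. Except with probability $NHp_0$, no trajectory of any batch $\cD_I$ visits a pair of $E_{\max I,h}$ at a flat state. On this event the guard changes no label. By induction on the rounds, the two runs then have the same fits, and hence the same policies $\widehat\pi$ and $\pic$.

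Let $F_h$ be the set of active states that are not certified. By Fubini's theorem, $\E\sum_h\nu_h(F_h)\le2dHp_0$. Markov's inequality gives $\sum_h\nu_h(F_h)\le1/n$ except with probability $2dHnp_0$. Since $J\le n$ and $\kappa e^{-\kappa}\le2\cdot2^{-\kappa}$, the two failure probabilities sum to at most
\[
NHp_0+2dHnp_0\le28\,dH|\cA|n^3\,2^{-\kappa}<\delta/2.
\]
By Lemma~\ref{lem:dominate}, the sets $F_h$ now contribute at most $H/n$ in absolute value to \eqref{eq:telescope}, for every policy. Flat states contribute zero, and Lemma~\ref{lem:account} applies at all other states. Use \eqref{eq:acc1} in the identity for $\pi$, and subtract the identity for $\pic$ or $\widehat\pi$, using \eqref{eq:acc2} or \eqref{eq:acc3} respectively.
\end{proof}

Let $W^*$ and $U^*$ be the suprema of $\E_{d_h^\pi}W_h$ and $\E_{d_h^\pi}U_h$ over all layers and all deterministic policies. A deterministic policy can be changed at layer $h$ to maximize either width without changing its layer-$h$ state law. Applying \eqref{eq:gen2} to a deterministic optimal policy therefore gives
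\begin{equation}\label{eq:reduction}
V^*-V^{\widehat\pi}\le\frac Hn\,\bigl(2+6W^*+2U^*\bigr).
\end{equation}

\subsection{Second moments are sufficient for the performance bound}

\begin{lemma}[Choice of scale]\label{lem:scale}
Let $g_h=n^{-1}\sum_I|I|^2\ell_{I,h}$, where the sum is over all blocks. At every state-action pair,
\[
W_h\le\kappa H+3H\sqrt{\kappa ng_h},\qquad U_h\le H\sqrt{\kappa ng_h}.
\]
\end{lemma}
\begin{proof}
Put $y=\sqrt{ng_h/\kappa}$. By \eqref{eq:radius}, $\rho^m_{n,h}\le\kappa H(m+y^2/m)$ for every length $m$. If $y\le1$, the length $m=1$ gives at most $\kappa H(1+y)$. If $1<y\le n$, a length in $[y,2y)$ gives at most $3\kappa Hy$. If $y>n$, then $\rho^n_{n,h}\le nH(\kappa+1)\le2\kappa Hy$. This proves the first bound. The second follows from $g_h\ge n\ell_{[n],h}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{stat:leverage}, with probability at least $1-\delta/2$, all blocks and layers satisfy $\E_{\mu_h}\ell_{I,h}\le4d/|I|$. The block lengths sum to $Jn$, so on this event
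\begin{equation}\label{eq:moment}
\E_{\mu_h}[\kappa ng_h]\le4d\kappa Jn=4dN.
\end{equation}
Lemma~\ref{lem:scale} and \eqref{eq:transfer} yield $W^*\le\kappa H+6H\sqrt{CdN}$ and $U^*\le2H\sqrt{CdN}$. Substituting into \eqref{eq:reduction}, with probability at least $1-\delta$ we obtain
\[
V^*-V^{\widehat\pi}\le\frac{H^2}{n}\bigl(8\kappa+40\sqrt{CdN}\bigr).
\]
If $\kappa\le n$, then $\kappa\le\sqrt N$ and this is at most $48H^2\sqrt{CdN}/n$, the right side of \eqref{eq:main}. If $\kappa>n$, that right side exceeds $H$. Appendix~\ref{app:complexity} verifies \eqref{eq:rate} and the computational claims.
\end{proof}

\section{Single-policy coverage and covariance coverage}\label{sec:scope}
The bound \eqref{eq:gen1} involves only states visited by the comparator. The corrected policy therefore competes with every covered policy. Training still does not use $b$, but executing $\pic$ requires one draw from $b$ at each visited state.

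\begin{theorem}[Single-policy coverage]\label{thm:single}
Under Assumption~\ref{ass:linear} alone, with probability at least $1-\delta$,
\[
V^\pi-V^{\pic}\le48\,\kappa JH^2\sqrt{\frac{C^\pi d}{N}}\quad\text{for all policies }\pi.
\]
\end{theorem}
\begin{proof}
Suppose $C^\pi<\infty$. Draw a state from the layer-$h$ law of $\pi$ and an action from $b$. The density of this pair with respect to $\mu_h$ is the conditional mean of $\mathrm dd_h^\pi/\mathrm d\mu_h$ given the state. By Jensen's inequality, its second moment is at most $C^\pi$. Lemma~\ref{lem:scale}, Cauchy--Schwarz, and \eqref{eq:moment} thus bound the mean of each width in \eqref{eq:gen1} by $\kappa H+6H\sqrt{C^\pi dN}$. Conclude as in the proof of Theorem~\ref{thm:main}.
\end{proof}

This rate is also optimal up to logarithmic factors, because Theorem~\ref{thm:lower} allows the learner to know $b$.

Next suppose that $\Sigma_h=\E_{\mu_h}[\phi_h\phi_h^\top]$ is finite, and replace Assumption~\ref{ass:coverage} by covariance coverage with $C\ge1$:
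\begin{equation}\label{eq:cov}
\E_{d_h^\pi}[\phi_h\phi_h^\top]\preceq C\Sigma_h\quad\text{for every deterministic }\pi\text{ and every }h.
\end{equation}

\begin{theorem}[Covariance coverage with bounded leverage]\label{thm:cov}
Suppose that Assumption~\ref{ass:linear} and \eqref{eq:cov} hold, and that $\phi_h^\top\Sigma_h^+\phi_h\le\Gamma$ holds $\mu_h$-almost surely at every layer, for some $\Gamma\ge1$.
\begin{enumerate}[label=(\alph*)]
\item With probability at least $1-\delta$, the unchanged algorithm satisfies
\[
V^*-V^{\widehat\pi}\le27H^2\sqrt{Cd/n}+98H^2\kappa\Gamma/n.
\]
Thus $\widetilde O(CH^4d/\eps^2+\Gamma H^2/\eps)$ trajectories suffice.
\item The conclusion of Theorem~\ref{thm:lower} holds for this class of instances, with three actions and $\Gamma=Cd$.
\end{enumerate}
\end{theorem}

The leverage condition cannot be exchanged for a norm bound at logarithmic cost, even under exact realizability. In the next statement the feature map varies within the family, and the learner accesses it only by evaluation.

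\begin{proposition}[Polynomial radius dependence is necessary]\label{prop:radius}
For every integer $B\ge2$ there is a family of exactly realizable instances with $H=1$, $d=2$, $\|\phi\|_2\le1$, $\|\theta\|_2\le B$, and \eqref{eq:cov} with $C=9$, for which the following holds. Suppose that a learner uses $N$ trajectories and evaluates features at no more than $K$ further states, including those examined by its output policy to choose an action. If $N+K\le B^2/2$, its expected suboptimality is at least $3/16$ on some instance.
\end{proposition}

Appendices~\ref{app:cov} and~\ref{app:lower} contain the proofs.

Two questions are not settled here. Under the stronger condition $d_h^\pi\le C\mu_h$, the lower bound we prove is $\Omega(CH^3d/\eps^2)$. On that smaller class, Theorem~\ref{thm:main} has the optimal powers of $C$, $d$, and $\eps$, but may exceed the optimum by one factor of $H$. In addition, Lemma~\ref{lem:backup} uses exact realizability, and we make no claim under misspecification.

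\appendix

\section{Statistical guarantees for the dyadic batches}\label{app:stat}

\subsection{Confidence for cumulative action values}

\begin{lemma}[Certification of a fixed state]\label{stat:confidence}
In the guarded run, each fixed state is certified with probability at least $1-7J|\cA|e^{-\kappa}$.
\end{lemma}
\begin{proof}
Fix $h$ and a pair $(s,a)$, put $x=\phi_h(s,a)$, and omit $h$ from subscripts. Let $\cF_k$ be generated by the batches of all blocks ending by round $k$.

Consider a block $I$ of length $m$ ending at $k$. The rules of every round in $I$ are $\cF_{k-1}$-measurable. By Lemma~\ref{lem:targets}, $\sum_{t\in I}Q_t=\phi^\top\theta$ for a vector $\theta$ determined by $\cF_{k-1}$. Write
\[
\xi_I=\frac{\widehat q_I(s,a)-x^\top\theta}{mH},\qquad \ell_I=\ell_I(s,a).
\]
Condition on $\cF_{k-1}$ and on the layer-$h$ state-action pairs of $\cD_I$. The labels $y_i=\sum_{t\in I}Y_t^i$ are then independent and lie in $[0,mH]$. By the Markov property, their means are $x_i^\top\theta$.

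If $\ell_I<1$, then $x\in\im G_I$, and the weights $\alpha_i=x^\top G_I^+x_i$ satisfy $\sum_i\alpha_ix_i=x$ and $\sum_i\alpha_i^2=\ell_I$. Hence $mH\xi_I=\sum_i\alpha_i(y_i-x_i^\top\theta)$. Hoeffding's lemma gives the conditional bound
\begin{equation}\label{stat:mgf}
\E e^{\lambda\xi_I}\le e^{\lambda^2\ell_I/8}\qquad(\lambda\in\R).
\end{equation}
If $\ell_I=1$, then $\widehat q_I(s,a)=0$ and $|\xi_I|\le1$. Combining the two cases,
\[
\E\bigl[e^{\pm\xi_I-\ell_I}\mid\cF_{k-1}\bigr]\le1.
\]
For each length $m$ and each sign, $\exp\sum_{I\in\cI_m(k)}(\pm\xi_I-\ell_I)$ is therefore a nonnegative supermartingale in $k$ that starts at one. By Ville's maximal inequality, except with probability $2Je^{1-\kappa}$,
\[
\Bigl|\sum_{I\in\cI_m(k)}\xi_I\Bigr|\le\kappa-1+\sum_{I\in\cI_m(k)}\ell_I\quad\text{for all }m\text{ and }k.
\]
Fewer than $m$ rounds of $[k]$ lie outside the blocks in $\cI_m(k)$, and they contribute at most $mH$ to $Z_k(s,a)$. This proves the first inequality in \eqref{eq:certified}.

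The second inequality says that $|\xi_{[n]}|\le\sqrt{\kappa\ell_{[n]}}$. It always holds if $\ell_{[n]}=1$. Otherwise \eqref{stat:mgf} and the Chernoff bound show that it fails with probability at most $2e^{-2\kappa}$. Finally, $2Je^{1-\kappa}+2e^{-2\kappa}\le7Je^{-\kappa}$, and a union bound over the actions completes the proof.
\end{proof}

\subsection{Truncated leverage without regularization}
The first step below is a standard exchangeability argument; see, for example, \cite{mr}.

\begin{lemma}[Distribution-free leverage bound]\label{stat:leverage}
With probability at least $1-\delta/2$, every block $I$ and layer $h$ satisfy $\E_{\mu_h}\ell_{I,h}\le4d/|I|$.
\end{lemma}
\begin{proof}
Let $x_1,\ldots,x_{m+1}$ be independent and identically distributed in $\R^d$, and put $G_j=\sum_{i\le j}x_ix_i^\top$. For $\lambda>0$, let $u=x_{m+1}^\top(G_m+\lambda\,\mathrm{Id})^{-1}x_{m+1}$. The Sherman--Morrison formula gives
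\[
\min\{1,u\}\le\frac{2u}{1+u}=2x_{m+1}^\top(G_{m+1}+\lambda\,\mathrm{Id})^{-1}x_{m+1}.
\]
The $m+1$ quantities $x_i^\top(G_{m+1}+\lambda\,\mathrm{Id})^{-1}x_i$ have the same law and sum to at most $d$. Taking expectations and letting $\lambda\downarrow0$ yields $\E\,\ell(x_{m+1};G_m)\le2d/(m+1)$.

Now let $|I|=m$, and split $\cD_I$ into $\kappa$ groups of $m$ trajectories. By Markov's inequality, the Gram matrix $G$ of one group satisfies $\E_{\mu_h}\ell(\phi_h;G)\le4d/m$ with probability at least $1/2$. Since $G_{I,h}\succeq G$, one successful group is enough. The groups are independent, so all of them fail with probability at most $2^{-\kappa}$. A union bound over blocks and layers costs at most $2nH2^{-\kappa}\le\delta/2$.
\end{proof}

\section{Sample budget and exact rational implementation}\label{app:complexity}

\paragraph{The budget.}
The right side of \eqref{eq:main} is at most $\eps$ exactly when $n\ge X\kappa J$, where $X=2304\,CH^4d/\eps^2$. Put $\Lambda=\log_2(60dH|\cA|X/\delta)$, so that $\Lambda\ge17$. Let $n$ be the power of two in $[16X\Lambda^2,32X\Lambda^2)$. Then
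\[
J\le6+\Lambda+2\log_2\Lambda\le2\Lambda,\qquad \kappa\le1+\Lambda+3(J-1)\le7\Lambda.
\]
Thus $X\kappa J\le14X\Lambda^2\le n$ and $N\le448X\Lambda^4$. This proves \eqref{eq:rate}.

\paragraph{Arithmetic operations.}
For each block and layer, store $G_{I,h}$, $G_{I,h}^+$, and $\widehat\theta_{I,h}$. If the matrix $F$ consists of a maximal independent set of columns of $G$, then $G^+=F(F^\top GF)^{-1}F^\top$. Moreover, $x\in\im G$ exactly when $GG^+x=x$. The pseudoinverses cost $O(nHd^3)$ operations in total.

Each logged state is processed once, when its batch is used. Evaluating the earlier fits and leverages at all its actions costs $O(n|\cA|d^2)$. Replaying \eqref{eq:radius}--\eqref{eq:eliminate} with running sums costs $O(nJ|\cA|)$. The stopped returns cost $O(nH)$ per trajectory, and the normal equations cost $O(d^2)$ per logged state. Since there are $NH$ logged states and $nJ\le N$, the total is $O(N^2H|\cA|d^2+NHd^3)$. One decision of $\widehat\pi$ takes $O(|\cA|d)$ operations, and one decision of $\pic$ takes one replay.

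\paragraph{Encoding lengths.}
Earlier fits affect a label only through stopping decisions and integer payments. Each label $\sum_{t\in I}Y^i_{t,h}$ is consequently an integer in $[0,nH]$ plus a combination of at most $H$ logged rewards with integer coefficients in $[0,n]$. Its encoding length is polynomial in the input length, regardless of the round. Each $G_{I,h}^+$ and $\widehat\theta_{I,h}$ is obtained from such labels and the input features by Gaussian elimination and matrix products, which have polynomial bit complexity. Each center and radius is a sum of at most $n+1$ rationals of polynomial length. Encoding lengths therefore do not compound across rounds, and all comparisons are exact.

\section{Covariance coverage}\label{app:cov}

\subsection{The upper bound under bounded leverage}
We use the following case of the matrix Chernoff bound \cite[Theorem~5.1.1]{tropp}. Consider independent positive semidefinite matrices of dimension at most $d$ and norm at most $\Gamma$, whose sum has mean $t\,\mathrm{Id}$. The smallest eigenvalue of the sum is below $t/2$ with probability at most $de^{-t/(8\Gamma)}$.

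\begin{proof}[Proof of Theorem~\ref{thm:cov}(a)]
Whiten the features on $\im\Sigma_h$ and apply this bound with $t=\kappa|I|$. Except with probability $2nHde^{-\kappa}\le\delta/2$, every block with $|I|\ge8\Gamma$ satisfies $G_{I,h}\succeq\kappa|I|\Sigma_h/2$ at every layer. For a deterministic policy $\pi$, condition \eqref{eq:cov} places $\phi_h$ in $\im\Sigma_h$ almost surely under $d_h^\pi$. For these blocks,
\[
\E_{d_h^\pi}\ell_{I,h}\le\frac{2}{\kappa|I|}\tr\bigl(\Sigma_h^+\E_{d_h^\pi}[\phi_h\phi_h^\top]\bigr)\le\frac{2Cd}{\kappa|I|}.
\]
Let $y=\max\{8\Gamma,\sqrt{Cdn}/\kappa\}$. If $y>n$, the asserted bound exceeds $H$. Otherwise choose a block length $m\in[y,2y)$. By \eqref{eq:radius} and \eqref{eq:widths},
\[
W^*\le H\Bigl(\kappa m+\frac{2Cdn}{\kappa m}\Bigr)\le16\kappa\Gamma H+4H\sqrt{Cdn},
\qquad U^*\le H\sqrt{2Cdn}.
\]
Substitute these bounds into \eqref{eq:reduction}.
\end{proof}

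\subsection{A lower bound in the coefficient radius}

\begin{proof}[Proof of Proposition~\ref{prop:radius}]
The states are $0,1,\ldots,B^2$, and the actions are $-1,0,1$. An instance is indexed by $\sigma\in\{\pm1\}$ and $i\in[B^2]$. Its initial state is $i$ with probability $p=B^{-2}$ and is $0$ otherwise. The behavior policy always plays $0$. With $e=(1,0)$ and $y=(1,-\sigma)$, define
\[
\phi(0,a)=(1,a)/B,\qquad \phi(i,a)=y/2,\qquad \theta=B(1,\sigma)/2,
\]
and let all other features vanish. The reward $\phi^\top\theta$ equals $(1+\sigma a)/2$ at state $0$ and zero elsewhere.

The behavior covariance is $\Sigma=p\,[(1-p)ee^\top+yy^\top/4]$. Each vector $(1,a)$ is one of $e$, $y$, and $2e-y$, so its outer product is at most $8ee^\top+2yy^\top$. Every policy therefore has covariance at most $p\,[8(1-p)ee^\top+9yy^\top/4]\preceq9\Sigma$.

Draw $(\sigma,i)$ uniformly. Run the learner and then its output policy at state $0$, and call the chosen action $A$. Compare this with a reference execution that uses the same random seed, receives only samples of state $0$, and sees zero features at all other states. The reference execution is independent of $(\sigma,i)$. The two executions agree unless state $i$ is sampled or the reference execution evaluates a feature at $i$. This exceptional event has probability at most $(N+K)/B^2\le1/2$. The event and the reference action are jointly independent of $\sigma$, so $\E[\sigma A]\le1/2$. The expected suboptimality is $(1-p)(1-\E[\sigma A])/2\ge3/16$.
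\end{proof}

\section{Lower bounds for horizon, dimension, and coverage}\label{app:lower}
Both constructions use Assouad's method~\cite{tsybakov} in the following form.

\begin{lemma}[Reduction to sign estimation]\label{lem:assouad}
Consider instances indexed by $\sigma\in\{\pm1\}^p$ with common states, features, and behavior policy. Suppose that each policy $\pi$ determines $z\in[-1,1]^p$, independently of $\sigma$, such that
\begin{equation}\label{eq:assouad}
V^*_\sigma-V^\pi_\sigma=\frac{4\eps}{p}\sum_{i=1}^p(1-\sigma_iz_i).
\end{equation}
Suppose also that the trajectory laws of instances differing in one sign have relative entropy at most $K$. If $N\le1/(2K)$, every learner has suboptimality greater than $\eps$ with probability at least $1/7$ on some instance.
\end{lemma}
\begin{proof}
By Pinsker's inequality, neighboring data laws have total variation distance at most $\sqrt{NK/2}\le1/2$. For uniform $\sigma$, this gives $\E[\sigma_iz_i]\le1/2$ for each $i$. The expected suboptimality is then at least $2\eps$. Since the suboptimality never exceeds $8\eps$, it exceeds $\eps$ with probability at least $1/7$.
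\end{proof}

For $0\le\gamma\le1/4$, the binary relative entropy satisfies
\begin{equation}\label{eq:kl}
\operatorname{kl}(\tfrac12+\gamma,\tfrac12-\gamma)=2\gamma\log\frac{1+2\gamma}{1-2\gamma}\le16\gamma^2.
\end{equation}
Put $T=\lfloor H/2\rfloor$, so that $T\ge H/3$ and $H-T\ge H/2$. Both families contain absorbing states $\oplus$ and $\ominus$. The state $\oplus$ yields reward one at every layer after $T$. All rewards not specified are zero.

\subsection{Second-moment coverage}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $D=\lfloor(d-3)/2\rfloor\ge d/6$ and $\gamma=8\eps/(H-T)\le1/4$. Each layer $h\le T$ has decision states $u_1,\ldots,u_D$. A trajectory that has not yet met a decision state enters each $u_j$ at layer $h$ with probability $1/[D(T-h+1)]$, and otherwise waits in a state $o$. Thus each pair $(h,u_j)$ is visited with probability $1/(TD)$ under every policy.

At $(h,u_j)$, action $a\in\{0,1\}$ leads to $\oplus$ with probability $1/2+a\gamma\sigma_{hj}$ and to $\ominus$ otherwise. Actions have no effect at other states. Assigning one coordinate vector to each of $o,\oplus,\ominus$ and to each pair $(u_j,a)$ gives Assumption~\ref{ass:linear}. Identity \eqref{eq:assouad} holds with $p=TD$ and $z_{hj}=2\pi_h(1\mid u_j)-1$.

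The behavior policy plays action $1$ with probability $\beta\le1/2$ at decision states and is uniform elsewhere. All transition probabilities from decision states lie in $[1/4,3/4]$, so a change of policy multiplies any state probability by at most three. The occupancy ratio is therefore at most $6$ outside the decision states. At decision states it is at most $1/\beta$, and these states have total probability $1/T$ in each layer. The second moment of the ratio under $\mu_h$ equals its mean under $d_h^\pi$, so
\[
C^\pi\le6+\frac1{\beta T}.
\]
The choice $\beta=2/(CT)$ gives Assumption~\ref{ass:coverage}. By \eqref{eq:kl} we may take $K=16\beta\gamma^2/(TD)$, and then
\[
\frac1{2K}=\frac{TD(H-T)^2}{2048\,\beta\eps^2}
=\frac{CT^2D(H-T)^2}{4096\,\eps^2}\ge\frac{CH^4d}{10^6\eps^2}.
\]
Lemma~\ref{lem:assouad} completes the proof.
\end{proof}

With $\beta=1/C$ instead, the same family satisfies $d_h^\pi\le C\mu_h$ and has $1/(2K)\ge10^{-6}CH^3d/\eps^2$. This is the lower bound for uniform ratios quoted in Section~\ref{sec:scope}.

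\subsection{Covariance coverage}

\begin{proof}[Proof of Theorem~\ref{thm:cov}(b)]
Let $D=d-2\ge d/2$ and $\beta=2/C\le1/6$, and put $\gamma=4\eps/[(1-\beta)T]\le16\eps/H\le1/4$. Let $e_1,\ldots,e_D,e,e'$ be the coordinate vectors. The actions are $-1,0,1$, and the behavior policy always plays $0$.

With probability $1-\beta$, the trajectory follows a main track. At each layer $h\le T$ its state is $u_j$, for a fresh uniform $j\in[D]$. Action $a$ has feature $e+ae_j$ and reward $1/2+a\gamma\sigma_j$. After layer $T$ this track moves to $\ominus$.

With probability $\beta$, the trajectory starts at a probe state $(j,\xi)$, uniform in $[D]\times\{\pm1\}$, and stays there through layer $T$. Every action there has feature $e'+\xi e_j$. The trajectory then moves to $\oplus$ with probability $1/2+\xi\gamma\sigma_j/(H-T)$ and to $\ominus$ otherwise. The states $\oplus$ and $\ominus$ occur only after layer $T$ and have features $e'$ and $e$, respectively.

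For $h\le T$, the action value at $(u_j,a)$ is $a\gamma\sigma_j$ plus a number that depends on neither $j$ nor $a$. At a probe state it is $(H-T)/2+\xi\gamma\sigma_j$. Hence Assumption~\ref{ass:linear} holds, with coefficient $\gamma\sigma_j$ on $e_j$. At these layers,
\[
\Sigma_h=(1-\beta)ee^\top+\beta e'e'^\top+\frac\beta D\sum_{j=1}^De_je_j^\top.
\]
The inequality $(e+ae_j)(e+ae_j)^\top\preceq2ee^\top+2e_je_j^\top$ gives \eqref{eq:cov} with constant $2/\beta=C$. The leverage on the support of $\mu_h$ is at most $(D+1)/\beta\le Cd$. After layer $T$, the feature law does not depend on the policy and $\oplus$ has probability $1/C$, so both conditions hold there too.

Identity \eqref{eq:assouad} holds with $p=D$, where $z_j$ is the mean action at $u_j$ averaged over the $T$ layers. Only the final probe transition carries information about $\sigma$. By \eqref{eq:kl} we may take $K=16\beta\gamma^2/[D(H-T)^2]$, and then
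\[
\frac1{2K}=\frac{CD(H-T)^2}{64\gamma^2}\ge\frac{CH^4d}{10^6\eps^2}.
\]
Apply Lemma~\ref{lem:assouad}.
\end{proof}

\end{document}
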